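# The Complexity of Sums of Nonconvex Quadratics in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many component gradients are needed to minimize a strongly convex average of $n$ smooth, possibly nonconvex quadratics in a prescribed dimension $d$. For condition number $\kappa$ and relative accuracy $\epsilon$, the answer for randomized algorithms is
$$\Theta\left(n\cdot\min\left\{d,\ \frac{\log(1/\epsilon)}{\log(1+n^{1/4}/\sqrt\kappa)}\right\}\right)$$
whenever the minimum exceeds a constant multiple of $\log(2n)$. Thus, even when $d\ll n$, learning curvature gives no advantage in the worst case until an algorithm has read a constant fraction of all $n$ Hessians. For $n=1$, the result shows that conjugate gradients is optimal among randomized methods in every dimension, with no logarithmic loss.

## 1 Introduction

Consider the finite-sum problem
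$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i\in[n]}f_i(w)\Big\},\tag{1}$$
in which every $f_i$ is $L$-smooth and $P$ is $\mu$-strongly convex. No convexity is required of the components. We write $\kappa=L/\mu$ and count calls to the incremental first-order oracle (IFO), which returns $(f_i(w),\nabla f_i(w))$.

Nguyen, Liu, Scheinberg and Takáč [1] proved that SARAH minimizes $\tau$-gradient dominated sums with $O((n+L^2\tau^2)\log(1/\epsilon))$ calls. They noted that this covers (1), with $\tau=1/(2\mu)$. They also contrasted SARAH with SAG and BFGS, which store past gradient information. We ask what is lost by not storing it. When $n\gg d$, a single pass returns far more gradients than are needed to fit a $d\times d$ model of the Hessian. One might therefore expect quasi-Newton or subsampled Newton methods to remove most of the dependence on $\kappa$.

Existing lower bounds leave this possibility open (Table 1). The rate $n^{3/4}\sqrt\kappa\log(1/\epsilon)$ of Katyusha X [2] is optimal under average smoothness for linear-span methods [3, 4], a class that excludes general preconditioning. Zhou [5] records its optimality for individually smooth components as open. Peng, Tang and Jia [6] treat all randomized algorithms when $\kappa\le\sqrt n$, but let the dimension grow with the budget, and they list fixed dimension as an open direction.

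There is a gap even for $n=1$. The Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [7] works in small dimension, but it loses logarithms and misses the factor $\log(1/\epsilon)$. Dereziński, Epperly and Meyer [8] obtain that factor in a much larger dimension and ask what happens in smaller ones. Shamir [9] reduces the dimension to the square of the number of calls.

**Table 1.** Lower bounds on the number $T$ of calls.

| Source | Order of the bound | Algorithms | Restrictions |
|---|---|---|---|
| [3, 4] | $n^{3/4}\sqrt\kappa\log\frac1\epsilon$ | linear span | average smoothness |
| [6] | $n\log\frac1\epsilon\big/\big(1+\log\frac{\sqrt n}{\kappa}\big)$ | all | $\kappa\le\sqrt n$, nonquadratic, $d$ large |
| [7] | $\sqrt\kappa/\mathrm{polylog}\,\kappa$ | all | $n=1$, $d\gtrsim\sqrt\kappa$ |
| [8, 9] | $\sqrt\kappa\log\frac1\epsilon$ | all | $n=1$, $d\gtrsim T^2$ at best |
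| **Theorem 3** | tight in $n,d,\kappa,\epsilon$ | all | $T/n\gtrsim\log(2n)$ |

**Our contributions.**

- We find the complexity of (1) for quadratics as a function of all four parameters. The hard instances have dimension $O(T/n)$, which is the smallest possible order.
- We show that $\Omega(nd)$ calls are necessary already for constant accuracy when $\kappa\ge\sqrt n\,d^2$ and $d\gtrsim\log(2n)$. As a result, the exponent in the term $L^2\tau^2$ of [1] cannot be lowered at the price of any polynomial in $d$.
- We show that solving a positive definite system takes $\Theta(\min\{d,\sqrt\kappa\log(1/\epsilon)\})$ matrix-vector products for every $d$.

Three ingredients come from earlier work: Wishart matrices as hard instances [7], Gaussian conditioning on adaptive queries [10], and spreading a signal of relative size $n^{-1/2}$ over all components [6]. The new step deforms an instance toward a singular one without changing anything the algorithm has seen. An accurate output forces the resulting null vector into an unlikely position.

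## 2 The Oracle Model and Three Algorithms

**Assumption 1 (smooth quadratics).** Each $f_i(w)=\frac12w^TA_iw-a_i^Tw$, where $A_i$ is symmetric and $\|A_i\|\le L$.

**Assumption 2 (strongly convex average).** The matrix $A=\frac1n\sum_iA_i$ satisfies $A\succeq\mu I$.

An algorithm knows $n,d,L,\mu$. Its indices, query points and output $\hat w$ are arbitrary measurable functions of its random seed and of the earlier answers. Memory and computation are free. With $w_*$ the minimizer, the goal is
$$P(\hat w)-P(w_*)\le\epsilon\,[P(0)-P(w_*)].\tag{2}$$
Let $\mathcal C(n,d,\kappa,\epsilon)$ be the least budget with which some algorithm achieves (2) with probability at least $2/3$ on every instance. Define $\mathcal C_\nabla$ in the same way for the goal
$$\|\nabla P(\hat w)\|^2\le\epsilon\|\nabla P(0)\|^2.\tag{3}$$
Both quantities are nondecreasing in $\kappa$ and $1/\epsilon$. They are also nondecreasing in $d$, since each $A_i$ can be padded with a block $\mu I$. Throughout, we put
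$$\rho=\sqrt\kappa/n^{1/4}.$$

Three known methods give the upper bounds.

*Reading the data.* Querying every component at $0,e_1,\dots,e_d$ determines $w_*$ with $n(d+1)$ calls.

*SARAH.* One outer iteration sets $v_0=\nabla P(w_0)$ and, with uniformly random indices $i_t$, runs
$$w_{t+1}=w_t-\eta v_t,\qquad v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})+v_{t-1}.$$
It returns a uniformly random $\tilde w\in\{w_0,\dots,w_n\}$ and costs at most $3n$ calls. For $\eta=2/(L(\sqrt{1+4n}+1))$, Theorem 1 of [1] gives
$$\mathbb E\|\nabla P(\tilde w)\|^2\le\frac{2}{\eta(n+1)}[P(w_0)-P(w_*)].$$
By strong convexity, each outer iteration multiplies the expected gap by at most $2\kappa/\sqrt n=2\rho^2$.

*Katyusha X* [2]. This method reaches expected relative gap $\epsilon$ with $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ expected calls, that is, $O(n(1+\rho)\log(1/\epsilon))$.

The last two guarantees also hold for nonquadratic components. Markov's inequality converts them to a fixed budget and success probability $2/3$.

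## 3 Complexity Analysis

Our hard instances are random and have known linear terms, so an IFO call amounts to one product $A_iw$. By averaging over the seed, it suffices to bound the success probability of deterministic algorithms. We stop an algorithm after $T$ calls on every input, whether or not the input satisfies the assumptions. The lemmas and theorems of this section are proved in the supplementary material.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. An input is a tuple $X=(A_1,\dots,A_n)\in\mathbb S^n$. We reserve $Z,Z_1,Z_2,\dots$ for independent standard Gaussian elements of $\mathbb S$. A bar denotes an average over $i\in[n]$.

Let $V_i$ be the span of the points at which component $i$ was queried. Let $\Pi_i$ be the orthogonal projection onto $V_i$, and let $Q_i=I-\Pi_i$. The inputs that produce a given transcript form an affine space, which we call a *fiber*. Its direction space is
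$$\mathcal K=\{H\in\mathbb S^n:\ H_i=Q_iH_iQ_i\text{ for all }i\}.$$

**Lemma 1.** *Consider a deterministic algorithm that makes at most $T$ calls.*

*(a) Let $X$ be standard Gaussian. Given the transcript, $(Q_iA_iQ_i)_i$ has the law of $(Q_iZ_iQ_i)_i$ with fresh $Z_i$. Moreover, $S=\sum_i\operatorname{tr}(\Pi_iA_i)$ satisfies $\mathbb P(S>x)\le e^{-x^2/(2T)}$ for $x>0$.*

*(b) There is a measure on the set of fibers with the following property. For every measurable $F\ge0$, the Lebesgue integral of $F$ over $\mathbb S^n$ equals the integral, with respect to this measure, of its Lebesgue integrals over the fibers.*

*(c) If $X$ has any density $p$, and $H\in\mathcal K$ is a function of the transcript, then $\mathbb P(p(X+H)>e^xp(X))\le e^{-x}$.*

We now define the ill-conditioned instance. Fix $\delta=10^{-5}$ and a sufficiently large universal integer $\nu_0$. Suppose that $\nu$ is an integer and
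$$\nu_0\le\nu\le d/4,\qquad n\le e^d.\tag{4}$$
Let $G$ be a $d\times(d+2\nu+1)$ standard Gaussian matrix, independent of the $Z_i$. Set
$$A=GG^T,\qquad A_i=A+\sqrt{nd}\,(Z_i-\bar Z),\qquad a_i=e_1.\tag{5}$$
The average of the $A_i$ is the Wishart matrix $A$, and $X$ has density
$$p(X)\propto\det(A)^\nu\exp\Big(-\frac12\operatorname{tr}A-\frac1{2nd}\sum_i\|A_i-A\|_F^2\Big)\mathbf 1\{A\succ0\}.\tag{6}$$
Let $p_0$ be the density of $(\sqrt{nd}\,Z_i)_i$, and put
$$\lambda=\frac{\nu^2}{8d},\qquad\Lambda=\frac d{2\nu}.$$

**Lemma 2.** *There are a universal constant $C_1$ and an event $\mathcal E_1$ of probability at least $0.99$ on which*
$$A\succeq\lambda I,\qquad\max_i\|A_i\|\le13\sqrt n\,d,\qquad\operatorname{tr}A^{-1}\le(1+\delta)\Lambda,$$
$$(A^{-1})_{11}\le1/\nu,\qquad p(X)\le e^{C_1d^2}p_0(X).$$

Put $c_1=\delta^2/(2C_1+20)$. The next lemma says that the queries cannot concentrate on the bottom of the spectrum of $A$.

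**Lemma 3.** *If $T\le c_1nd$, there is an event $\mathcal E_2\subseteq\mathcal E_1$ of probability at least $0.98$ on which*
$$\operatorname{tr}(A^{-1}\bar Q)\ge(1-8\delta)\Lambda,\qquad\operatorname{tr}(A^{-1}\bar\Pi)\le9\delta\Lambda.$$

When $n\gg d$, the subspaces $V_i$ may together span $\mathbb R^d$ long before one pass is complete. So there need not be a common unexplored block, as there is in [7]. We instead perturb each component inside its own unexplored block.

Draw $y\sim N(0,I_d)$ independently of $X$, and define
$$D_i=Q_iyy^TQ_i,\qquad D=(D_1,\dots,D_n)\in\mathcal K.$$
When $A\succ0$ and $\bar D\ne0$, let $s=\sup\{t:A-t\bar D\succ0\}$ and
$$X^\theta=X-(1-\theta)sD,\qquad0\le\theta\le1.$$
All the inputs $X^\theta$ have the same transcript. Their average $A^\theta$ becomes singular at $\theta=0$. Lemma 3 implies that $\bar D$ acts almost as a rank-one matrix, which controls the loss of density along this path.

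**Lemma 4.** *If $T\le c_1nd$, there is an event $\mathcal E_3$ of probability at least $0.9$ on which $s\le4\nu/d$ and $A^0$ has a one-dimensional kernel. Moreover, for every $\theta\in(0,1)$ and every measurable set $\mathcal B$,*
$$\mathbb P\big(\mathcal E_3,\ (X^\theta,y)\in\mathcal B\big)\le(2e^{17})^\nu\,\theta^{-\nu-1}\,\mathbb P\big((X,y)\in\mathcal B\big).\tag{7}$$

If the output is accurate, the null vector of $A^0$ is nearly orthogonal to $e_1$. The bottom eigenvector of a Wishart matrix, however, is uniformly distributed. Inequality (7) lets us compare the two.

**Theorem 1.** *Suppose that (4) holds. For every deterministic algorithm that makes at most $c_1nd/2$ calls on the instance (5), and every $\epsilon>0$, the residual $r=e_1-A\hat w$ satisfies*
$$\mathbb P\big(r^TA^{-1}r\le\epsilon/\nu\big)\le0.1+e^{24\nu}\sqrt\epsilon.\tag{8}$$
*Consequently, if $\kappa\ge224\sqrt n\,(d/\nu)^2$ and $\epsilon\le e^{-50\nu}$, then $\mathcal C(n,d,\kappa,\epsilon)$ and $\mathcal C_\nabla(n,d+1,\kappa,\epsilon)$ both exceed $c_1nd/2$.*

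The range $\kappa=O(\sqrt n)$ needs a different instance. Here a constant factor may be lost in every pass, and a direct recursion suffices.

**Theorem 2.** *Let $\kappa\ge2$ and $d\ge C_2\log(2n)$, where $C_2$ is a sufficiently large universal constant. Put $\omega=\min\{1,\rho^2\}/40$. Then $\mathcal C(n,d,\kappa,\epsilon)$ and $\mathcal C_\nabla(n,d,\kappa,\epsilon)$ are both at least*
$$\min\left\{\frac{nd}{4000},\ \frac n8\left(\frac{\log(1/\epsilon)}{\log(10/\omega)}-5\right)\right\}.$$

Together, these bounds match the methods of Section 2.

**Theorem 3.** *There are universal constants $c,C,\epsilon_0>0$ such that the following holds. Let $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$, and suppose that*
$$K:=\min\left\{d,\ \frac{\log(1/\epsilon)}{\log(1+n^{1/4}/\sqrt\kappa)}\right\}\ge C\log(2n).$$
*Then*
$$c\,nK\le\mathcal C(n,d,\kappa,\epsilon)\le C\,nK.$$
*The lower bound also holds for $\mathcal C_\nabla$.*

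For $\kappa\ge\sqrt n$, the complexity is thus $\Theta(\min\{nd,\ n^{3/4}\sqrt\kappa\log(1/\epsilon)\})$. For $\kappa\le\sqrt n/4$, the cheaper of unmodified SARAH and reading the data is optimal.

## 4 Discussions on the Dimension

We record three consequences of Theorem 3. The first concerns a single matrix, for which (2) measures the error in the energy norm and (3) measures the residual.

**Corollary 1.** *For all $d\ge1$, $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$, solving a positive definite system with known right-hand side takes*
$$\Theta\big(\min\{d,\sqrt\kappa\log(1/\epsilon)\}\big)$$
*matrix-vector products for randomized algorithms, under either criterion.*

*Proof.* Conjugate gradients and MINRES give the upper bounds. For the lower bound take $n=1$, and note that $\log(1+1/\sqrt\kappa)\asymp1/\sqrt\kappa$. If $K<C\log2$, we only need to show that one product is necessary. This holds because, for small $\epsilon_0$, no output is accurate for both $A=I$ and $A=2I$. ∎

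The second shows that a stored Hessian model cannot improve the exponent in the bound $n+\kappa^2$ of [1].

**Corollary 2.** *Fix $a\in(0,2]$ and $b\ge0$. No algorithm achieves accuracy $\epsilon_0$ on all instances with $(n+\kappa^{2-a}d^{\,b})\,\mathrm{polylog}(nd\kappa)$ calls.*

*Proof.* Take $d=\lceil n^\beta\rceil$ and $\kappa=\sqrt n\,d^2$, with $\beta=a/(8+2b)$. Then $\kappa^{2-a}d^{\,b}=O(n)$. On the other hand $K=d$, so $\Omega(n^{1+\beta})$ calls are necessary for large $n$. ∎

The third shows that quadratics are nearly the hardest instances of (1).

**Corollary 3.** *Under the hypotheses of Theorem 3, the complexity of (2) for general $L$-smooth components with a $\mu$-strongly convex average lies between $\Omega(nK)$ and $O(nK\log(\kappa/\epsilon))$.*

*Proof.* Only the upper bound for $K=d$ needs an argument. The ball of radius $\|\nabla P(0)\|/\mu$ about the origin contains $w_*$. On this ball, $P$ varies by at most $4\kappa^2[P(0)-P(w_*)]$. The center-of-gravity method [14, Theorem 2.1] reaches an error of $(1-1/e)^{t/d}$ times this variation after $t$ full evaluations. Hence $t=O(d\log(\kappa/\epsilon))$ suffices. ∎

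## 5 Conclusion

For sums of nonconvex quadratics, small dimension helps in the worst case only by making it affordable to read all the data. Below that budget, SARAH or its accelerated counterpart is optimal while storing $O(d)$ numbers. Our characterization omits the range in which $O(\log(2n))$ passes already suffice, and a logarithmic gap remains for nonquadratic components. We have not optimized the constants.

# Supplementary Material

## A Technical Proofs

We use the following standard facts. Let $G$ be a $d\times k$ standard Gaussian matrix with $k\ge d\ge2$, and let $A=GG^T$.

**(F1)** [13, Chapter 3]. Each $1/(A^{-1})_{jj}$ has law $\chi^2_{k-d+1}$. The density of $A$ on the positive definite cone, with respect to its upper-triangular entries, is
$$\frac{\det(A)^{(k-d-1)/2}\,e^{-\operatorname{tr}A/2}}{2^{kd/2}\,\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma\big(\frac{k-d+1+j}2\big)}.$$
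Passing to Frobenius volume on $\mathbb S$ divides this density by $2^{d(d-1)/4}$.

**(F2)** [11, Proposition A.3]. For $x>0$,
$$\mathbb P(\lambda_{\min}(A)\le x)\le\left(\frac{e\sqrt{kx}}{k-d+1}\right)^{k-d+1}.$$

**(F3)** [12]. For $t>0$,
$$\mathbb P(\|G\|>\sqrt d+\sqrt k+t)\le e^{-t^2/2},\qquad\mathbb P(\|Z\|>\sqrt{2d}+t)\le2e^{-t^2/2}.$$
In particular, $\mathbb P(\|Z\|>4\sqrt d)\le2e^{-3d}$.

For the instance (5) we have $k=d+2\nu+1\le2d$, so (F2) gives
$$\mathbb P(\lambda_{\min}(A)\le x)\le\left(\frac{4dx}{(\nu+1)^2}\right)^{\nu+1}.\tag{9}$$

### A.1 Proof of Lemma 1

(a) Let $\mathcal K_t$ be the direction space after $t$ calls. The first $t$ answers determine the projection of $X$ onto $\mathcal K_t^\perp$. We claim that, given these answers, the projection onto $\mathcal K_t$ is standard Gaussian.

This holds for $t=0$. The first $t-1$ answers determine the next query, and hence $\mathcal K_t$. The next answer reveals exactly the projection of $X$ onto $\mathcal K_{t-1}\cap\mathcal K_t^\perp$. By the induction hypothesis, this is conditionally independent of the projection onto $\mathcal K_t$, which proves the claim. The projection onto $\mathcal K$ is $(Q_iA_iQ_i)_i$, so the first assertion follows.

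A call either leaves $V_i$ unchanged or adds to it a unit vector $z$ orthogonal to the previous $V_i$. In the second case $S$ increases by $\langle zz^T,A_i\rangle$, which is conditionally $N(0,1)$. Thus $\mathbb Ee^{uS}\le e^{u^2T/2}$ for all $u$, and the tail bound follows.

(b) Let $\varphi_E$ denote the standard Gaussian density on a subspace $E$, and let $X^\perp$ be the projection of $X$ onto $\mathcal K^\perp$. For standard Gaussian $X$, part (a) gives
$$\int_{\mathbb S^n}F=\mathbb E\,\frac{F(X)}{\varphi_{\mathbb S^n}(X)}=\mathbb E\left[\frac1{\varphi_{\mathcal K^\perp}(X^\perp)}\int_{\mathcal K}F(X^\perp+Y)\,dY\right].$$
This is the required representation.

(c) The map $X\mapsto X+H$ is a translation on each fiber. By (b), $\int p(X+H)\,dX=1$. Hence $\mathbb E[p(X+H)/p(X)]\le1$, and Markov's inequality applies. ∎

### A.2 Proof of Lemma 2

By (9), $A\succeq\lambda I$ except with probability $2^{-\nu-1}$. By (F3), $\|A\|\le9d$ except with probability $e^{-d/8}$.

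Each $Z_i-\bar Z$ has the law of $\sqrt{1-1/n}\,Z$. All these matrices therefore have norm at most $4\sqrt d$, except with probability $2ne^{-3d}\le2e^{-2d}$. On these events $\|A_i\|\le9d+4\sqrt n\,d\le13\sqrt n\,d$.

By (F1), $(A^{-1})_{jj}$ has mean $1/(2\nu)$ and standard deviation $1/(2\nu\sqrt{\nu-1})$. So $\operatorname{tr}A^{-1}$ has mean $\Lambda$ and standard deviation at most $\Lambda/\sqrt{\nu-1}$. Chebyshev's inequality gives both bounds on $A^{-1}$. For large $\nu_0$, the failure probabilities so far sum to at most $0.01$.

It remains to bound $p/p_0$. Under either law, $A$ is independent of $(A_i-A)_i$, and the latter has the same distribution in both cases. Hence $p/p_0$ is the ratio of the two densities of $A$.

For the Wishart density, maximizing over each eigenvalue gives
$$\det(A)^\nu e^{-\operatorname{tr}A/2}\le(2\nu/e)^{\nu d}.$$
The inequalities $\Gamma(x+1)\ge(x/e)^x$ and $j^j\ge d^je^{-d}$ give
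$$\Gamma(\nu+1+j/2)\ge(\nu/e)^\nu\,\big(d/(2e)\big)^{j/2}e^{-d/2}\qquad(0\le j<d).$$
Since $2^{kd/2}\ge2^{\nu d}$, the Wishart density is at most $d^{-d(d-1)/4}e^{O(d^2)}$.

Under $p_0$, the density of $A$ is $(2\pi d)^{-d(d+1)/4}e^{-\|A\|_F^2/(2d)}$. When $\|A\|\le9d$, this is at least $d^{-d(d+1)/4}e^{-O(d^2)}$. The ratio is therefore at most $d^{d/2}e^{O(d^2)}\le e^{C_1d^2}$, with $C_1$ independent of $\nu_0$. ∎

### A.3 Proof of Lemma 3

We first bound $S=\sum_i\operatorname{tr}(\Pi_iA_i)$. Apply Lemma 1(a) under $p_0$, where the variance is scaled by $nd$, and change measure using Lemma 2:
$$\mathbb P(\mathcal E_1,\ S>\delta nd^2)\le\exp\left(C_1d^2-\frac{\delta^2n^2d^4}{2ndT}\right)\le e^{-10d^2}.$$

Next let $\zeta=\delta\lambda$ and $H_i=-\zeta Q_i$. By Lemma 1(c),
$$\log\frac{p(X+H)}{p(X)}\le\delta\zeta d\tag{10}$$
except with probability $e^{-\delta\zeta d}=e^{-\delta^2\nu^2/8}$. Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which (10) holds and $S\le\delta nd^2$. Its probability is at least $0.98$ for large $\nu_0$.

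Adding $H$ changes $A$ by $-\zeta\bar Q$ and changes $A_i-A$ by $\zeta(\Pi_i-\bar\Pi)$. On $\mathcal E_2$, the eigenvalues of $\zeta A^{-1}\bar Q$ lie in $[0,\delta]$, so the new average is positive definite. From (6) and $\sum_i(A_i-A)=0$, the left side of (10) equals
$$\nu\log\det(I-\zeta A^{-1}\bar Q)+\frac\zeta2\operatorname{tr}\bar Q-\frac\zeta{nd}\sum_i\langle A_i-A,\Pi_i\rangle-\frac{\zeta^2}{2nd}\sum_i\|\Pi_i-\bar\Pi\|_F^2.$$
We bound the four terms from below on $\mathcal E_2$.

- The first is at least $-\frac{\nu\zeta}{1-\delta}\operatorname{tr}(A^{-1}\bar Q)$, because $\log(1-x)\ge-x/(1-\delta)$ on $[0,\delta]$.
- The second is at least $\zeta(1-\delta)d/2$, because $\operatorname{tr}\bar\Pi\le T/n\le\delta d$.
- The third is at least $-\zeta S/(nd)\ge-\delta\zeta d$, because $\langle A,\Pi_i\rangle\ge0$.
- The fourth is at least $-\zeta^2T/(2nd)\ge-\delta\zeta d$, because $\zeta\le\delta d$.

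Substituting into (10) and dividing by $\zeta$ gives
$$\frac\nu{1-\delta}\operatorname{tr}(A^{-1}\bar Q)\ge(1-7\delta)\frac d2.$$
This proves the first inequality. Subtracting it from $\operatorname{tr}A^{-1}\le(1+\delta)\Lambda$ proves the second. ∎

### A.4 Proof of Lemma 4

*Step 1: the perturbation is nearly of rank one.* Write
$$\bar D=\bar Qyy^T\bar Q+R,\qquad R=\frac1n\sum_i(\Pi_i-\bar\Pi)yy^T(\Pi_i-\bar\Pi)\succeq0.$$
We have $R+\bar\Pi yy^T\bar\Pi=\frac1n\sum_i\Pi_iyy^T\Pi_i$, whose expectation over $y$ is $\bar\Pi$.

Fix $X\in\mathcal E_2$. By Lemma 3 and Markov's inequality, with probability at least $0.99$,
$$\operatorname{tr}(A^{-1}R)+\|A^{-1/2}\bar\Pi y\|^2\le900\delta\Lambda\le\Lambda/100.\tag{11}$$
The variable $y^TA^{-1}y$ has mean $\operatorname{tr}A^{-1}\ge0.99\Lambda$. Its variance is $2\operatorname{tr}A^{-2}\le2\operatorname{tr}A^{-1}/\lambda\le33\Lambda^2/\nu$. For large $\nu_0$, Chebyshev's inequality shows that, with probability at least $0.98$,
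$$\|A^{-1/2}y\|^2\ge0.81\Lambda,\qquad\|y\|^2\le2d.\tag{12}$$

Let $\gamma_1\ge\dots\ge\gamma_d\ge0$ be the eigenvalues of $A^{-1/2}\bar DA^{-1/2}$. Under (11) and (12),
$$\gamma_1\ge\|A^{-1/2}\bar Qy\|^2\ge(0.9-0.1)^2\Lambda\ge\Lambda/2.$$
The sum of all the $\gamma_j$ is $\|A^{-1/2}\bar Qy\|^2+\operatorname{tr}(A^{-1}R)$, so
$$\sum_{j\ge2}\gamma_j\le\operatorname{tr}(A^{-1}R)\le\gamma_1/2.$$
Thus $s=1/\gamma_1\le s_0:=4\nu/d$, and $A^0$ has a one-dimensional kernel. Furthermore,
$$\frac{\det A^\theta}{\det A}=\theta\prod_{j\ge2}\Big(1-(1-\theta)\frac{\gamma_j}{\gamma_1}\Big)\ge\frac\theta2.\tag{13}$$

*Step 2: the exponential factor.* Replacing $X$ by $X+tD$ changes the exponent in (6) by a quadratic $\psi(t)=\alpha t-\beta t^2/2$. Under (12),
$$0\le\beta=\frac1{nd}\sum_i\|D_i-\bar D\|_F^2\le\frac{\|y\|^4}d\le4d,$$
and so $\beta s_0^2\le64\nu^2/d\le16\nu$.

Apply Lemma 1(c) conditionally on $y$. Except with probability $e^{-\nu}$,
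$$p(X+s_0D)\le e^\nu p(X).\tag{14}$$
Let $\mathcal E_3$ be the part of $\mathcal E_2$ on which (11), (12) and (14) hold. Its probability is at least $0.9$.

Adding $s_0\bar D$ cannot decrease $\det A$, so (14) implies $\psi(s_0)\le\nu$. Hence $\alpha s_0\le9\nu$, and $\psi(-t)\ge-17\nu$ for $0\le t\le s_0$. Together with (13), this gives
$$p(X)\le(2e^{17}/\theta)^\nu\,p(X^\theta)\qquad\text{on }\mathcal E_3.\tag{15}$$

*Step 3: volume.* Fix $y$, and let $\Omega=\{X:A\succ0,\ \bar D\ne0\}$. Within one fiber $D$ is constant, and $\bar D\succeq0$. Each line of the fiber parallel to $D$ meets $\Omega$ either in an open half-line or not at all. On such a half-line, $s$ is the coordinate measured from the endpoint, and $X\mapsto X^\theta$ acts as $s\mapsto\theta s$.

Fubini's theorem on each fiber and Lemma 1(b) now give, for every measurable $F\ge0$,
$$\int_\Omega F(X^\theta)\,dX=\theta^{-1}\int_\Omega F(X)\,dX.$$
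Take $F(X)=p(X)\mathbf 1\{(X,y)\in\mathcal B\}$, use (15), and average over $y$. This proves (7). ∎

### A.5 Proof of Theorem 1

Append $n$ calls that query every component at $\hat w$. For large $\nu_0$ we have $d\ge2/c_1$, so the total is still at most $c_1nd$. Now $Q_i\hat w=0$ for all $i$, and therefore $\bar D\hat w=0$.

For an input with $A\succ0$, let $u$ be a unit eigenvector for $\lambda_{\min}(A)$. Let $\mathcal B_\theta$ be the set of pairs $(X,y)$ for which this eigenvalue is simple and
$$u^T\bar Du\ \ge\ \frac{d\,(u^Te_1)^2}{16\epsilon}+\frac{d\,\lambda_{\min}(A)}{16\theta\nu}.\tag{16}$$

*Step 1: success leads into $\mathcal B_\theta$.* Suppose that $\mathcal E_3$ holds and $r^TA^{-1}r\le\epsilon/\nu$. Let $u_0$ be a unit null vector of $A^0=A-s\bar D$, and put $m_0=u_0^T\bar Du_0$. Then $sm_0=u_0^TAu_0>0$ and $u_0^TA\hat w=s\,u_0^T\bar D\hat w=0$. By the Cauchy–Schwarz inequality,
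$$(u_0^Te_1)^2=(u_0^Tr)^2\le(u_0^TAu_0)(r^TA^{-1}r)\le\frac{4\epsilon m_0}d.$$
Also,
$$\lambda_{\min}(A^\theta)\le u_0^TA^\theta u_0=\theta sm_0\le\frac{4\theta\nu m_0}d.$$

The kernel of $A^0$ is one-dimensional, so the bottom eigenvector of $A^\theta$ tends to $\pm u_0$ as $\theta\to0$. The matrix $\bar D$ is the same for $X^\theta$ as for $X$, because their transcripts agree. Evaluated at $(X^\theta,y)$, the left side of (16) therefore tends to $m_0$, while the right side has upper limit at most $m_0/2$. Hence $(X^\theta,y)\in\mathcal B_\theta$ for all sufficiently small $\theta$.

Fatou's lemma and (7) give
$$\mathbb P\big(\mathcal E_3,\ r^TA^{-1}r\le\epsilon/\nu\big)\le(2e^{17})^\nu\liminf_{\theta\to0}\theta^{-\nu-1}\,\mathbb P\big((X,y)\in\mathcal B_\theta\big).\tag{17}$$

*Step 2: $\mathcal B_\theta$ is unlikely.* Given $X$, the quantity $u^T\bar Du=\frac1n\sum_i(y^TQ_iu)^2$ is an average of squares of centered Gaussians with variance at most one. Jensen's inequality gives $\mathbb E_ye^{u^T\bar Du/4}\le\sqrt2$.

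By orthogonal invariance of $A$, the vector $u$ is uniform on the sphere up to sign and is independent of $\lambda_{\min}(A)$. Markov's inequality applied to (16) thus yields
$$\mathbb P\big((X,y)\in\mathcal B_\theta\big)\le\sqrt2\ \mathbb E\exp\Big(-\frac{d\,(u^Te_1)^2}{64\epsilon}\Big)\ \mathbb E\exp\Big(-\frac{d\,\lambda_{\min}(A)}{64\theta\nu}\Big).$$

A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. So the first expectation is at most $\sqrt{32\epsilon}$.

Let $\xi$ be an independent standard exponential variable. The second expectation equals $\mathbb P(\lambda_{\min}(A)\le64\theta\nu\xi/d)$. By (9), it is at most
$$\left(\frac{256\theta\nu}{(\nu+1)^2}\right)^{\nu+1}(\nu+1)!\le(256\theta)^{\nu+1}.$$

The right side of (17) is therefore at most $8\sqrt\epsilon\,(2e^{17})^\nu256^{\nu+1}$, which is at most $e^{24\nu}\sqrt\epsilon$ for large $\nu_0$. Adding $\mathbb P(\mathcal E_3^c)\le0.1$ proves (8).

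*Step 3: criterion (2).* On $\mathcal E_1$, the instance satisfies the assumptions with $\mu=\lambda$ and $L=13\sqrt n\,d$, whose ratio is $104\sqrt n\,(d/\nu)^2$. Criterion (2) reads $r^TA^{-1}r\le\epsilon(A^{-1})_{11}$. On $\mathcal E_1$ it implies the event in (8).

A correct randomized algorithm would give that event probability at least $0.99\cdot\frac23$. For $\epsilon\le e^{-50\nu}$, however, (8) bounds it by $0.1+e^{-\nu}$ for every seed. This is a contradiction.

*Step 4: criterion (3).* Add one scalar variable $z$. With $g=\sqrt{\lambda\nu}$, define
$$\tilde f_i(z,w)=\tfrac12w^TA_iw-gz\,e_1^Tw+\tfrac32\lambda z^2-z.$$
A call to $\tilde f_i$ costs one product with $A_i$. On $\mathcal E_1$ we have $(e_1^Tw)^2\le w^TAw/\nu$, and hence
$$2g\,|z\,e_1^Tw|\le2\lambda z^2+\tfrac12w^TAw.$$
So the average $\tilde P$ is $(\lambda/2)$-strongly convex. Each component is $14\sqrt n\,d$-smooth, which gives the ratio $224\sqrt n\,(d/\nu)^2$.

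The initial gradient has norm one. The minimizer has $z_*\ge1/(3\lambda)$, because $z_*$ is the diagonal entry of the inverse Hessian corresponding to the entry $3\lambda$.

Suppose that $\|\nabla\tilde P(z,w)\|^2\le\epsilon\le e^{-50\nu}$. Then $|z-z_*|\le2\sqrt\epsilon/\lambda$, so $z\ge1/(4\lambda)$. We also have $\|Aw-gze_1\|^2\le\epsilon$. The point $\hat w=w/(gz)$ therefore satisfies
$$r^TA^{-1}r\le\frac{\epsilon}{\lambda g^2z^2}\le\frac{16\epsilon}\nu.$$
By (8), this has probability at most $0.1+4e^{-\nu}$, and we reach the same contradiction. ∎

### A.6 Proof of Theorem 2

Take $a_i=e_1$ and $A_i=I+\omega\sqrt{n/d}\,Z_i$. By (F3), all the $Z_i$ and $\sqrt n\,\bar Z$ have norm at most $4\sqrt d$, except with probability $2(n+1)e^{-3d}$. On this event,
$$\|A_i\|\le1+\kappa/10\le0.9\kappa,\qquad0.9I\preceq A\preceq1.1I,\tag{18}$$
so the instance is admissible.

Fix a deterministic algorithm with $T\le nd/4000$ calls. A subscript $t$ refers to the state after $t$ calls. Let $J_t=\{i:\dim V_{i,t}\le d/1000\}$, so that $|J_t|\ge3n/4$. Define the seminorm
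$$|x|_t^2=\frac1n\sum_{i\in J_t}\|Q_{i,t}x\|^2.$$
It is nonincreasing in $t$, and $|x|_0=\|x\|$.

*Step 1: one subspace.* Let $V$ be a subspace of dimension at most $d/1000$ that is determined by the first $t$ answers. We show that, except with probability $2e^{-d/400}$,
$$\|Ax-e_1\|\ge\frac\omega6|x|_t\qquad\text{for all }x\in V.\tag{19}$$

Condition on these answers and on the components outside $J_t$. By Lemma 1(a), we may write
$$A=M+\frac\omega{\sqrt d}W,\qquad W=\frac1{\sqrt n}\sum_{i\in J_t}Q_{i,t}Z_i'Q_{i,t},$$
with $M$ fixed and $Z_i'$ fresh standard Gaussians. Let $U$ be the orthogonal projection onto $(MV+\operatorname{span}(e_1))^\perp$. For $x\in V$ we then have $\|Ax-e_1\|\ge\omega\|UWx\|/\sqrt d$.

The vector $Wx$ is centered Gaussian with covariance
$$\frac1{2n}\sum_{i\in J_t}\big(\|Q_{i,t}x\|^2Q_{i,t}+Q_{i,t}xx^TQ_{i,t}\big).$$
Suppose that $|x|_t=1$. This covariance has norm at most one. Since $\operatorname{tr}(UQ_{i,t})\ge d-d/500-1$, we also have
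$$0.4d\le\mathbb E\|UWx\|^2\le(d+1)/2.$$
The variance of $\|UWx\|$ is at most one, so its mean lies in $[0.6\sqrt d,\,0.8\sqrt d]$ for large $d$. Gaussian concentration gives $\sqrt d/2\le\|UWx\|\le\sqrt d$, except with probability $2e^{-d/200}$.

The map $x\mapsto UWx$ vanishes wherever $|x|_t=0$, so we may pass to the quotient of $V$ by this kernel. Its unit sphere has a $1/4$-net with at most $9^{d/1000}$ points. Both bounds hold on the entire net except with probability $2e^{-d/400}$. In that case the map has norm at most $\frac43\sqrt d$, and its minimum on the sphere is at least $\sqrt d/2-\sqrt d/3=\sqrt d/6$. This proves (19).

Now let $x$ be the point of $V$ nearest to $w_*$. By (18) and (19),
$$1.1\|x-w_*\|\ge\frac\omega6\big(|w_*|_t-\|x-w_*\|\big),$$
which implies
$$\operatorname{dist}(w_*,V)\ge\frac\omega7|w_*|_t.\tag{20}$$

*Step 2: the recursion.* For each $t<T$, let $i$ be the index of call $t+1$, and apply (20) to $V=V_{i,t+1}$ whenever its dimension is at most $d/1000$. This subspace is determined by the first $t$ answers. For $t=T$, apply (20) to $V=\operatorname{span}(\hat w)$. If $C_2$ is large, all these inequalities and (18) hold together with probability at least $0.9$. We work on that event.

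Put $h_t=|w_*|_t$, with $h_t=\|w_*\|$ for $t\le0$, and let $k=\lceil n/4\rceil$. At any time $t\ge1$, fewer than $n/4$ indices occur in the most recent $k-1$ calls. So at least $n/2$ indices of $J_t$ were either never queried or last queried at a call $t'\le t-k+1$.

In the first case $\|Q_{i,t}w_*\|=\|w_*\|\ge h_{t-k}$. In the second case, (20) gives
$$\|Q_{i,t}w_*\|=\operatorname{dist}(w_*,V_{i,t'})\ge\frac\omega7h_{t'-1}\ge\frac\omega7h_{t-k}.$$
Hence $h_t\ge(\omega/10)h_{t-k}$. Iterating this inequality and applying (20) to the output, we obtain
$$\|\hat w-w_*\|\ge(\omega/10)^{4T/n+2}\|w_*\|.$$

By (18), the relative error in either (2) or (3) is at least $(\omega/10)^{8T/n+5}$. A correct algorithm succeeds on our distribution with probability at least $0.9\cdot\frac23>0.1$. If its budget satisfies $T\le nd/4000$, we must therefore have $\epsilon\ge(\omega/10)^{8T/n+5}$. Solving for $T$ finishes the proof. ∎

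### A.7 Proof of Theorem 3

Write $\ell=\log(1/\epsilon)$, so that $K=\min\{d,\ \ell/\log(1+1/\rho)\}$.

*Upper bound.* If $K=d$, read the data. Otherwise there are two cases.

- If $\rho\le1/2$, each outer iteration of SARAH multiplies the expected gap by at most $2\rho^2\le\rho$. Since $\log(1/\rho)\ge\frac12\log(1+1/\rho)$, it needs $O(nK)$ calls.
- If $\rho>1/2$, Katyusha X needs $O(n\rho\ell)$ calls. This is $O(nK)$ because $\rho\le1/\log(1+1/\rho)$.

*Lower bound for $\rho\le100$.* In this range,
$$\log(10/\omega)\le\log400+2\log(1+1/\rho)=O(\log(1+1/\rho)).$$
Since $d\ge K\ge C\log(2n)$, Theorem 2 gives $\Omega(nK)$ when $C$ is large.

*Lower bound for $\rho>100$.* Here $K\le2\rho\ell$. Set
$$d'=\lfloor K/10^4\rfloor,\qquad\nu=\max\{\nu_0,\lceil15d'/\rho\rceil\},\qquad\epsilon_0=e^{-50\nu_0}.$$
For large $C$ we have $d'+1\le d$, $n\le e^{d'}$ and $\nu\le\max\{\nu_0,\,0.15d'+1\}\le d'/4$. Moreover,
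$$224\sqrt n\,(d'/\nu)^2\le\tfrac{224}{225}\sqrt n\,\rho^2\le\kappa,\qquad50\nu\le\max\{50\nu_0,\ 0.15\ell+50\}\le\ell.$$
Theorem 1 therefore applies in dimension $d'$. By monotonicity in the dimension, both $\mathcal C$ and $\mathcal C_\nabla$ exceed $c_1nd'/2=\Omega(nK)$. ∎
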